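# How Many Sources Can Short Messages Pool? Limits of Non-Bayesian Learning with Geometrically Sparse Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitra, Richards and Sundaram showed that when the intervals between communications grow geometrically at rate $a$, every agent in a network can learn at the rate of its best single source, attenuated by distance. We study how far this guarantee can be improved when each broadcast carries $b$ bits. We consider two hypotheses and independent signals with bounded likelihood ratios, and measure performance by the exponent of the error probability. For rules that, like theirs, retain only the latest messages, we prove that $\Theta(b)$ sources can be pooled at every agent, and no more in the worst case. With unlimited memory, there are (exponentially large) networks in which $N\ge b$ equally strong sources are worth only $O(b\log(1+N/b))$ to some agent. This is tight for identical sources within two hops. Hence, for a fixed message size, the maximum over sources cannot be replaced by any $\ell_p$ norm with $p<\infty$. If only one designated agent must be served, one-bit messages already make $N$ sources worth $\Omega(\sqrt N)$. For fixed $a$, the worst-case message size needed to pool a constant fraction of $N$ sources is $\Theta(\log N)$ for one agent and $\Theta(N)$ for all agents.

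## I. Introduction

Agents in a network communicate for two reasons: to reach information that they lack, and to combine many pieces of weak evidence into strong evidence. When communication is costly, one would like to know which of these benefits survives. We study this question for non-Bayesian learning, where agents use private signals and their neighbors' messages to identify the true state of the world [1]–[4].

Mitra, Richards and Sundaram [1] showed that the first benefit survives very sparse communication. Their agents exchange belief vectors at intervals that grow geometrically at rate $a$, and aggregate them by a min-rule. Agent $i$ then rejects a false hypothesis at a rate of at least

$$\max_v \; K_v/a^{d(v,i)+1}, \tag{1}$$

where $K_v$ is the relative entropy of agent $v$ and $d(v,i)$ is its distance to $i$. Later work [2] retains guarantees governed by the best single source while using event-triggering and a fixed number of bits per message. With independent signals, however, forwarding all the evidence would replace the maximum in (1) by a sum. This raises three questions. (i) Can short messages improve on the maximum? (ii) If so, by how much? (iii) Is it easier to serve one agent than to serve all of them? Our **contributions** address these questions for two hypotheses, $b$-bit broadcasts, and the exponent of the error probability.

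We first give a rule that attains, at every agent, a constant fraction of the sum of the $b$ largest terms in (1). Our main result is a converse. We construct networks in which every rule that retains only the latest messages leaves some agent within a factor $b+2$ of its best source, although that agent has an arbitrarily large number $N$ of equally strong sources. Unlimited memory adds at most a factor of order $\log(1+N/b)$. We then show that a single designated agent can always gain a power of $N$.

Finite alphabets are known to slow down detection in tandems and trees in which each node transmits once [5]–[7]. Our agents transmit infinitely often and observe unboundedly many signals. Bounds on learning rates that are independent of the number of agents are known when agents observe each other's actions [8], [9]. There a message must also serve as a decision, whereas our messages are arbitrary. Kuhn and Oshman [10] prove bandwidth lower bounds for aggregation in directed networks of unknown topology, whereas our agents know the network. Our results for a designated agent build on Wang's bounds for deterministic approximate counting [11], as explained in Section VI.

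## II. Model and Problem Formulation

**Network Model:** The agents form a strongly-connected directed graph with vertex set $\mathcal V$, where $|\mathcal V|=n$. The neighbors of an agent are those that transmit to it, and $d(v,i)$ is the length of a shortest path from $v$ to $i$. Fix an integer $a\ge2$. As in [1], round $k\ge1$ takes place at time $t_k=(a^k-1)/(a-1)$, and we set $t_0=0$. For fixed $j\ge0$ and $k\to\infty$,

$$(1-o(1))\,a^{-j}t_k\le t_{k-j}\le a^{-j}t_k. \tag{2}$$

**Observation Model:** The state is $\theta_0$ or $\theta_1$. Under $\theta_h$, agent $v$ observes one signal per time-step, drawn from a positive distribution $l_v(\cdot|\theta_h)$ on a finite set. Signals are independent across time and across agents, and their law is denoted $\mathbb P_h$. We assume throughout that all likelihood ratios $l_v(s|\theta_1)/l_v(s|\theta_0)$ lie in $[1/4,4]$. A graph together with such likelihoods is an *instance*.

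Let $K_v$ be the larger of the two relative entropies between $l_v(\cdot|\theta_0)$ and $l_v(\cdot|\theta_1)$. Agent $v$ is a *source* if $K_v>0$. Its *strength* at agent $i$ is

$$x_{v,i}=K_v\,a^{-d(v,i)}.$$

We write $x_i=(x_{v,i})_{v\in\mathcal V}$, and $x_i^{(1)}\ge x_i^{(2)}\ge\cdots$ for its sorted entries, padded with zeros. Up to an absolute constant, (1) equals $x_i^{(1)}/a$.

**Definition 1. ($b$-bit rules)** In round $k$, each agent broadcasts one $b$-bit string. This string is a function of the agent's signals up to time $t_k$ and the messages it received in earlier rounds. At time $t\in[t_k,t_{k+1})$, agent $i$ makes a decision $\hat h_{i,t}\in\{0,1\}$ from its signals up to time $t$ and the messages it received through round $k$. These functions may depend on the time, the agent and the entire instance. A rule is *memoryless* if, among the received messages, they use only those of the most recent round.

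The min-rule of [1] has this memoryless form, with real-valued messages. We evaluate a rule by the error exponents

$$E_i=\liminf_{t\to\infty}-\frac1t\log\max_{h\in\{0,1\}}\mathbb P_h(\hat h_{i,t}\ne h).$$

The criterion in [1] is instead the almost-sure decay rate of beliefs. That rate admits no converse without further restrictions, because raising the reported beliefs to a power and renormalizing multiplies the rate without changing any decision. Our **objective** is to determine how far above $x_i^{(1)}$ the exponent $E_i$ can be guaranteed to lie.

## III. A Learning Rule that Pools $b$ Sources

A *vote* of an agent is its maximum-likelihood estimate of $h$ from its own signals up to a given time. Each agent $u$ ranks all agents $v$ by decreasing $x_{v,u}$, breaking ties by index. Let $\mathcal L_u$ contain the first $\min\{b,n\}$ of them.

- **Update of the messages:** In round $k$, agent $u$ broadcasts, for each $v\in\mathcal L_u$, the vote that $v$ held in round $k-d(v,u)$. Votes that do not yet exist are set to $0$.
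- **Update of the decisions:** Agent $i$ takes a majority of the latest available votes of the agents $v\in\mathcal L_i$, with weights $x_{v,i}$.

To see that this rule can be implemented, let $v\in\mathcal L_i\setminus\{i\}$, and let $u$ precede $i$ on a shortest path from $v$. Then $x_{v,i}=x_{v,u}/a$, while $x_{v',i}\ge x_{v',u}/a$ for every $v'$. Any agent that outranks $v$ at $u$ therefore outranks $v$ at $i$. Hence $v\in\mathcal L_u$, and the required vote is in the latest message of $u$. In particular, the rule is memoryless. This nesting of lists is familiar from distributed source detection [12].

## IV. Main Result and Discussion

The results of this section are proved in Section V.

**Theorem 1.** *Let $N\ge b\ge1$ be integers.*

- ***(Achievability):** On every instance, the rule of Section III guarantees*
$$E_i\ge\frac1{36}\sum_{j=1}^b x_i^{(j)}\quad\text{for every agent } i. \tag{3}$$
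- ***(Converse for memoryless rules):** There is an instance with identical sources on which every memoryless $b$-bit rule leaves some agent $i$ with $x_i^{(1)}=\dots=x_i^{(N)}>0$ and*
$$E_i\le(b+2)\,x_i^{(1)}. \tag{4}$$
- ***(Converse for arbitrary rules):** There is an instance with identical sources on which every $b$-bit rule leaves some agent $i$ with $x_i^{(1)}=\dots=x_i^{(N)}>0$ and*
$$E_i\le4b\,\lceil\log_a(1+N/b)\rceil\,x_i^{(1)}. \tag{5}$$
*The graph can be chosen to be undirected. Alternatively, it can be chosen directed, with these $N$ sources at distance two from $i$.*

The agent in (5) has $\|x_i\|_p\ge N^{1/p}x_i^{(1)}$. Letting $N$ grow gives the following.

**Corollary 1.** *For any $b\ge1$, $1\le p<\infty$ and $c>0$, there is an undirected instance on which no $b$-bit rule achieves $E_i\ge c\|x_i\|_p$ at every agent.*

At distance two, the logarithm in (5) cannot be removed.

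**Proposition 1.** *Suppose all sources have $K_v=K$, and let $N\ge b$. There is a $b$-bit rule under which every agent with at least $N$ sources within distance two satisfies $E_i\ge c_aKb\lceil\log_a(1+N/b)\rceil$, where $c_a>0$ depends only on $a$.*

**Implications of Theorem 1:** For rules of the same form as the min-rule, the improvement that can be guaranteed over the best source is linear in the message length. The obstruction is that a relay sends one message to many listeners. A source that is new to one listener is a duplicate for another, and a short message cannot report on each source separately.

**Trade-Off between Rounds and Bits:** Neither constraint causes this loss alone. With geometric rounds and $b\ge n$, (3) gives $E_i\ge\|x_i\|_1/36$. With one bit at every time-step, each agent can cycle through the $n$ agents and forward the latest vote it holds from each. All delays are then bounded, and a weighted majority gives $E_i\ge\sum_vK_v/36$ by Lemma 1 below.

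**Scope of the Converses:** The networks in (4) and (5) are exponentially large in $N$ and $b$. The converses thus concern message lengths that do not grow with the network, as in [2]. They do not cover exact real-valued messages. They do cover private coin flips, since these can be appended to the signals without changing any $K_v$.

## V. Proof of the Main Result

We begin with the estimate behind all of our achievability results.

**Lemma 1.** *Suppose that for all large $t$, the decision of agent $i$ is based on at most one vote from each agent $v$, computed from a deterministic number of at least $(\sigma_v-o(1))t$ signals. Suppose the decision is wrong only if the set $B$ of agents with wrong votes satisfies $\sum_{v\in B}\sigma_vK_v\ge S$. Then $E_i\ge S/18$.*

*Proof.* Let $p,q$ be the likelihoods of $v$, in either order, and let $\rho=\sum_s\sqrt{p(s)q(s)}$. Then

$$D(p\|q)\le\sum_s\frac{(p-q)^2}{q}=\sum_s(\sqrt p-\sqrt q)^2\big(1+\sqrt{p/q}\big)^2\le18(1-\rho).$$

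By the Bhattacharyya bound, a vote from $r$ signals is wrong with probability at most $\rho^r\le e^{-rK_v/18}$. Independence and a union bound over the at most $2^n$ sets $B$ complete the proof. ∎

For the converses, we associate a deterministic system with an arbitrary rule. Fix a large $k$, let $T=t_{k+1}-1$, and regard the decisions at time $T$ as the messages of round $k+1$. For $1\le r\le k+1$, *epoch* $r$ is the time interval $(t_{r-1},\min\{t_r,T\}]$. A *scenario* is a binary array $z=(z_{v,r})$. Under the product law $\mathbb Q_z$, agent $v$ draws its signals in epoch $r$ from $l_v(\cdot|\theta_{z_{v,r}})$.

Define the *modal messages* $m_{v,r}(z)$ by induction on $r$. Feed agent $v$ the modal messages of its neighbors from the rounds before $r$. Its first $r$ messages are then functions of its own signals. Let $m_{v,r}(z)$ be the most likely value of the $r$-th under $\mathbb Q_z$, conditional on the earlier ones being modal. Break ties lexicographically. Induction on $r$ gives two properties.

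- **(P1)** $m_{v,r}(z)$ is determined by $z_{v,1},\dots,z_{v,r}$ and the neighbors' modal messages before round $r$. If $v$ is not a source, the latter suffice.
- **(P2)** $m_{v,r}(z)$ depends on $z_{u,s}$ only if $u$ is a source and $s\le r-d(u,v)$.

**Lemma 2.** *Let $C_h(z)$ be the sum of $K_v$ times the length of epoch $r$, over all $(v,r)$ with $z_{v,r}\ne h$. Under $\mathbb P_h$, all messages equal the modal messages of $z$ with probability at least $\exp(-C_h(z)-o(T))$. For a fixed instance and fixed $b$, the $o(T)$ term is uniform over rules and scenarios.*

*Proof.* Let $F_v$ be the event that $v$ sends its modal messages when fed those of its neighbors. It depends only on the signals of $v$, and $\mathbb Q_z(F_v)\ge2^{-b(k+1)}$. On $F=\bigcap_vF_v$, induction on the rounds shows that the actual messages are modal. By independence,

$$\mathbb Q_z(F)\ge2^{-nb(k+1)}=T^{-O(1)}.$$

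Under $\mathbb Q_z$, the log-likelihood ratio $\log(d\mathbb Q_z/d\mathbb P_h)$ of the signals up to time $T$ has mean at most $C_h(z)$. It is a sum of $nT$ independent terms, each bounded in absolute value by $\log4$. By Hoeffding's inequality, it exceeds $C_h(z)+T^{2/3}$ with probability $\exp(-\Omega(T^{1/3}))$. This is below $\mathbb Q_z(F)/2$ for large $k$. Hence

$$\mathbb P_h(F)\ge\tfrac12\,\mathbb Q_z(F)\exp\big(-C_h(z)-T^{2/3}\big).$$ ∎

Now fix an agent $i$ and an integer $J\ge0$. Let $\kappa_v=k+1-d(v,i)$, which is the last epoch of $v$ that can influence the decision of $i$. For $\xi\in\{0,1\}^{\mathcal V}$ and $h\in\{0,1\}$, define the scenario

$$z^h(\xi)_{v,r}=\begin{cases}0,& r\le\kappa_v-J,\\ \xi_v,&\kappa_v-J<r\le\kappa_v,\\ h,& r>\kappa_v.\end{cases} \tag{6}$$

**Lemma 3.** *Suppose that for infinitely many $k$ there exist $\xi^0,\xi^1$ such that agent $i$ has the same modal decision under $z^0(\xi^0)$ and $z^1(\xi^1)$, and*

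$$\sum_{v:\ \xi^h_v\ne h}x_{v,i}\le\gamma\quad\text{for } h=0,1.$$

*Then $E_i\le\gamma+a^{-J}\|x_i\|_1$. For each $k$, the modal decisions may be those of any $b$-bit rule that produces the same $\hat h_{i,T}$ as the given rule.*

*Proof.* The common decision is wrong for one value of $h$. For that value, (2) gives

$$C_h(z^h(\xi^h))\le\sum_{v:\ \xi_v^h\ne h}K_vt_{\kappa_v}+\sum_vK_vt_{\kappa_v-J}\le\big(\gamma+a^{-J}\|x_i\|_1\big)t_{k+1}.$$

Both claims follow from Lemma 2 and its uniformity. ∎

Taking $J=0$ and $\xi^h\equiv h$ shows that $E_i\le\|x_i\|_1$ for every rule. For memoryless rules, we also use the following property.

- **(P3)** Call the round-$r$ message of $v$ *relevant* to $i$ if there is a walk of length exactly $k+1-r$ from $v$ to $i$. Replacing other messages by constants does not change $\hat h_{i,T}$.

Indeed, this decision and the relevant messages are computed only from private signals and relevant messages.

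We can now prove the main result.

*Proof.* **(Theorem 1)** Inequality (3) follows from (2) and Lemma 1, with $\sigma_v=a^{-d(v,i)}$ and $S=\frac12\sum_{j\le b}x_i^{(j)}$. We prove the two converses together.

*Step 1: the network.* For (5), let $J=\lceil\log_a(1+N/b)\rceil$ and $M=bJ+1$. For (4), let $M=b+1$. In both cases let $q=4^MN$, and choose an integer $\Lambda$ with $a^\Lambda\ge Mq$. For (5) we also require $\Lambda\ge J$, and for (4) we set $J=\Lambda$. Writing $[q]=\{1,\dots,q\}$, we use three kinds of agents.

- The *sources* are the pairs $(c,y)\in[M]\times[q]$. They have identical likelihoods, with $K_v=K>0$. No other agent is informative.
- The *relays* are the tuples $u\in[q]^M$. Relay $u$ has an edge from each of its $M$ *own* sources $(c,u_c)$.
- For every $c\in[M]$ and every set $U$ of $N$ relays that agree outside coordinate $c$, there is a *receiver* with an edge from each relay in $U$.

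For the directed version, add a directed path of $\Lambda$ new agents. Add edges from every receiver to its first vertex, and from its last vertex to every source. Set $\ell=1$.

For the undirected version, used only for (5), instead replace every edge by an undirected path of length $\ell=\Lambda$.

Both graphs are strongly-connected and have the following properties.

- **(G1)** A relay's own sources are at distance $\ell$ from it. All other sources are at distance at least $\ell+\Lambda$.
- **(G2)** A receiver's relays are at distance $\ell$ from it. Every path from a source to the receiver meets one of them.

For (G1), a path from any other source must traverse the added path in the directed version, or at least three subdivided edges in the undirected version.

Consider a receiver $i$ with coordinate $c$. Its relays own $N$ distinct sources with first coordinate $c$, and they share $M-1$ further sources. These $N+M-1$ *near* sources have strength $x=Ka^{-2\ell}$ at $i$. The remaining *far* sources have total strength at most $Mq\,a^{-\Lambda}x\le x$. Thus

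$$x_i^{(1)}=\dots=x_i^{(N)}=x,\qquad\|x_i\|_1\le(N+M)x. \tag{7}$$

*Step 2: every relay confuses two patterns.* Fix a rule and a large $k$, and let $\kappa=k+1-2\ell$. For a relay $u$ and $\eta\in\{0,1\}^M$, consider the scenario that assigns $\eta_c$ to source $(c,u_c)$ in epochs $\kappa-J+1,\dots,\kappa$, for each $c$, and is zero elsewhere. Let $f_u(\eta)$ list the modal messages of $u$ through round $k+1-\ell$ in this scenario. By (P2), only the last $J$ of them can depend on $\eta$. In case (5), $f_u$ therefore takes at most $2^{bJ}=2^{M-1}$ values.

In case (4), we modify the rule before defining $f_u$. A walk from a relay to a receiver has length $1$ or at least $\Lambda+4$. By (P3), we may replace all relay messages in rounds $k-\Lambda+1,\dots,k-1$ by constants without changing any receiver's decision at time $T$. Then $f_u$ takes at most $2^b=2^{M-1}$ values.

In either case, each relay has patterns $\eta^0\ne\eta^1$ with $f_u(\eta^0)=f_u(\eta^1)$. Order them so that $\eta^0_c=0$ and $\eta^1_c=1$ for some $c$.

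*Step 3: some receiver hears only relays that confuse the same pair.* There are fewer than $4^M$ ordered pairs. Some pair $(\eta^0,\eta^1)$ is therefore confused by at least $q^M/4^M$ relays. Fix it, together with a coordinate $c$ as above. The relays split into $q^{M-1}$ classes according to their coordinates outside $c$. One class contains at least $q/4^M=N$ relays that confuse this pair. Let $U$ consist of $N$ of them, and let $i$ be the corresponding receiver.

For $h\in\{0,1\}$, set $\xi^h_v=\eta^h_{c'}$ for each near source $v=(c',y)$, and set $\xi^h_v=0$ for all other agents. We claim that under $z^h(\xi^h)$, the modal messages of each $u\in U$ through round $k+1-\ell$ are $f_u(\eta^h)$.

By (P2), these messages involve a source $v$ only in epochs $s\le k+1-\ell-d(v,u)$. By the triangle inequality, such epochs satisfy $s\le\kappa_v$. For the own sources of $u$, these entries match those of Step 2. For the other near sources, (G1) gives $s\le\kappa-\Lambda\le\kappa_v-J$, so the entries vanish. For far sources they vanish because $\xi^h_v=0$. This proves the claim.

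Let $Z$ be the set of agents that have a path to $i$ avoiding $U$. By (G2), $Z$ contains no source. All neighbors of its members lie in $Z\cup U$. By (P1) and induction on $r$, the round-$r$ modal message of $j\in Z$ is determined by the modal messages of the relays $u\in U$ through round $r-d(u,j)$. Taking $j=i$ and $r=k+1$, we conclude that $i$ has the same modal decision under $z^0(\xi^0)$ and $z^1(\xi^1)$.

*Step 4: the exponent.* The $N$ near sources with first coordinate $c$ satisfy $\xi_v^h=h$. Only the $M-1$ shared sources and the far sources contribute to the sum in Lemma 3, so we may take $\gamma=Mx$. The receiver found in Step 3 may depend on $k$, but some receiver $i$ occurs for infinitely many $k$. Lemma 3 and (7) give

$$E_i\le\big(M+a^{-J}N+a^{-J}M\big)x.$$

In case (5), the three terms in parentheses are at most $2bJ$, $bJ$ and $bJ$. In case (4), $M=b+1$ and $a^{-J}(N+M)\le a^{-\Lambda}Mq\le1$. ∎

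*Proof.* **(Proposition 1)** Let $y=1+N/b$ and $F=\lceil\frac16\log_ay\rceil$. Let $A_u$ be the set of sources $v$ with $d(v,u)\le1$. Divide the rounds into triples, used as follows.

1. Every source broadcasts its vote.
2. Every agent $u$ broadcasts the majority of these votes over $A_u$.
3. Every agent $u$ with $|A_u|\le bF$ broadcasts up to $b$ of these votes. It cycles through $A_u$ so that each member is reported once in every $F$ triples.

The sources within distance two of $i$ form the union of the sets $A_u$, where $u$ is $i$ or a neighbor of $i$. If one of these sets has more than $bF$ members, agent $i$ adopts its latest majority. Lemma 1 with $\sigma_v=a^{-4}$ gives $E_i\ge a^{-4}KbF/36$.

Otherwise, $i$ receives the individual votes of at least $N$ sources and takes their majority. Lemma 1 with $\sigma_v=a^{-3F-2}$, together with $N\ge by/2$, gives

$$E_i\ge a^{-3F-2}KN/36\ge a^{-5}Kb\sqrt y/72.$$

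Both bounds are at least $c_aKb\lceil\log_ay\rceil$ for a suitable $c_a>0$. ∎

## VI. The Impact of Serving a Single Agent

In Theorem 1, the agent that learns slowly depends on the rule. We now let the rule be designed for one given agent.

Our converses use a directed ring with agents $0,\dots,N$. It has edges $v\to v-1$ for $1\le v\le N$, and the edge $0\to N$. We take $K_0=0$ and $K_v=xa^v$ for $v\ge1$, which symmetric binary signals realize for small enough $x>0$. All $N$ sources then have strength $x$ at agent $0$. Define

$$\alpha=\frac{\log_2a}{b},\qquad\beta=\frac{\alpha}{1+2\alpha},\qquad G=\min\big\{N,\sqrt{2^bN}\big\}.$$

**Theorem 2.** *Let $N\ge1$.*

- ***(Memoryless rules):** Let $b\ge2$. For every instance and agent $i$, some memoryless $b$-bit rule achieves $E_i\ge Gx_i^{(N)}/216$. On the ring, every such rule has $E_0\le2Gx$.*
- ***(Arbitrary rules):** Let $b\ge1$ and $\varepsilon>0$. For every instance and agent $i$, some $b$-bit rule achieves*
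$$E_i\ge c\,N^{\max\{1/2,\;1-\alpha-\varepsilon\}}\,x_i^{(N)},$$
*where $c>0$ depends only on $a,b,\varepsilon$. On the ring, every $b$-bit rule has $E_0\le(a+2)N^{1-\beta}x$.*

Fix $a$, and consider the guarantee $E_i\ge c_0Nx_i^{(N)}$ for a constant $0<c_0\le1/216$. By Theorem 2, $\Theta(\log N)$ bits are necessary and sufficient to provide it to one agent on every instance. By Theorem 1, providing it to all agents takes $\Theta(N)$ bits.

Lemma 4 below is a form of the lower bound in [11, Theorem 1.5], for which we give a short proof. That theorem also has a matching upper bound, which our memoryless rule adapts from a line to a tree. Testing blocks in this manner goes back to Cover [5]. The additional ingredients here are the reduction in Lemmas 2 and 3 and the treatment of rules with memory.

**Lemma 4.** *A deterministic machine starts in a fixed state and reads $N$ bits in order. Its transitions may depend on the position, and it has at most $W$ states at each position. Let $H=\lceil\sqrt{NW}\rceil$. Then some input with at most $H$ ones and some input with at most $H$ zeros lead to the same final state.*

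*Proof.* Label each reachable state, at each position, by the least number of zeros in a prefix leading to it. There are at most $NW$ states before the last position. Hence some label $y\in\{0,\dots,H-1\}$ occurs on at most $H$ of them.

Feed the machine a one when its current label is $y$, and a zero otherwise. A one cannot increase the label, and a zero increases it by at most one. The label therefore never exceeds $y$. This input has at most $H$ ones, and its final state is also reached by an input with at most $y$ zeros. ∎

**Lemma 5.** *Let $R,L$ be positive integers, and let a rooted tree have at least $2RL$ marked vertices. There are $R$ disjoint groups of $L$ marked vertices, each with a common ancestor called its head, such that no edge is used by member-to-head paths of two different groups.*

*Proof.* Work from the leaves to the root, with each vertex passing a bundle of fewer than $L$ marks to its parent. A vertex merges its children's bundles and its own mark, if any, one at a time. Whenever the merged set reaches size $L$ or more, it becomes a group headed at that vertex, and a new set is started. The remainder is passed upward.

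Bundles are never split, so each edge serves at most one group. Each group has at most $2L-1$ members, and fewer than $L$ marks remain at the root. There are thus at least $R$ groups. Discard surplus groups and members. ∎

*Proof.* **(Theorem 2)** *Converses.* Take $i=0$ and $J\le N$, and consider the scenarios (6). By (P2) and the triangle inequality, the modal messages of $v$ through round $\kappa_v$ do not depend on $h$. Those through round $\kappa_v-J$ do not depend on $\xi$ either.

Let $s_v$ list the modal messages of $v$ in rounds $\kappa_v-J+1,\dots,\kappa_v$. Since $\kappa_{v+1}=\kappa_v-1$, (P1) shows that $s_v$ is a function of $s_{v+1}$ and $\xi_v$ for $1\le v<N$. The list $s_N$ uses messages of agent $0$ only through round $k-N\le\kappa_0-J$, so it is a function of $\xi_N$. The modal decision of agent $0$ is a function of $s_1$.

We thus have a machine as in Lemma 4, reading $\xi_N,\dots,\xi_1$. If each $s_v$ takes at most $W$ values, Lemma 3 gives

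$$E_0\le\big(\lceil\sqrt{NW}\rceil+Na^{-J}\big)x. \tag{8}$$

For an arbitrary rule, take $J=\lfloor\beta\log_aN\rfloor$. Then $W=2^{bJ}\le N^{\beta/\alpha}=N^{1-2\beta}$ and $Na^{-J}\le aN^{1-\beta}$, which proves the stated bound.

For a memoryless rule, take $J=N$. Walks from $v$ to $0$ have lengths $v+j(N+1)$ with $j\ge0$. By (P3), all but the last message in $s_v$ may be replaced by constants, so we may take $W=2^b$. Then (8) gives $E_0\le(\sqrt{2^bN}+2)x\le2\sqrt{2^bN}\,x$. Together with $E_0\le\|x_0\|_1=Nx$, this proves $E_0\le2Gx$.

*Achievability.* We may assume $x_i^{(N)}>0$. Fix a tree of shortest paths into $i$, and mark the $N$ strongest sources. Organize the transmissions into *waves*. An agent at depth $d\ge1$ sends its wave-$\tau$ message in round $\tau+1-d$, one round after its children. The root receives wave $k$ in round $k$, and uses its current vote whenever its own is needed.

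Suppose a decision made during $[t_k,t_{k+1})$ uses votes cast in wave $k-A$ or later, and is wrong only if at least $S$ marked votes are wrong. Then (2) and Lemma 1 give

$$E_i\ge a^{-A}S\,x_i^{(N)}/18. \tag{9}$$

*A memoryless rule.* For $N<4$, (3) suffices. Otherwise, let

$$H=\min\{2^{b-1}-1,\lfloor N/4\rfloor\},\qquad R=\big\lfloor\sqrt{N/(4H)}\big\rfloor,\qquad L=2RH.$$

Since $2RL\le N$, Lemma 5 applies. In each wave, an edge that serves a group uses $b-1$ bits to carry the number of zero votes among the group's members below it, capped at $H$. A head raises a flag if its group has fewer than $H$ zero votes. The remaining bit on every edge carries the OR of the flags below it. The root decides $1$ if some flag is raised.

Under $\theta_0$, an error requires more than $L-H\ge RH$ wrong votes in one group. Under $\theta_1$, it requires at least $H$ wrong votes in every group. Since $H\ge\min\{2^b,N\}/8$, we have $RH\ge\sqrt{NH}/4\ge G/12$. Now (9) with $A=0$ proves the memoryless bound.

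For $b=1$, run the two-bit rule with the count and the flag in consecutive waves. Then $A\le2$. This gives the exponent $1/2$ for every $b\ge1$.

*A rule with memory.* Choose an integer $\lambda>\alpha/\varepsilon$, and let

$$R=\Big\lceil\frac{\log_2(N+1)}{b\lambda}\Big\rceil,\qquad L=\Big\lfloor\frac N{2R}\Big\rfloor.$$

Bounded values of $N$ are covered by (3), so assume $L\ge1$ and apply Lemma 5. Divide the waves into frames, each consisting of $\lambda$ counting waves followed by one reporting wave.

Group $g$ takes fresh votes at the start of every frame congruent to $g$ modulo $R$. During the $R$ frames beginning there, its edges carry the partial sums of these votes in base $2^b$. They carry one digit per counting wave, least significant first. This is possible because the $r$-th digit of a sum is determined by the lowest $r$ digits of the summands. As $2^{b\lambda R}>N$, the head learns the exact count.

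The head sends the group's majority to the root in the reporting wave of the last of these frames. Exactly one group finishes in each frame, so reports never conflict. The root adopts the latest report. Hence (9) applies with $S=L/2$ and $A=(R+1)(\lambda+1)$, and

$$a^A\le a^{2(\lambda+1)}(N+1)^{\alpha(1+1/\lambda)}.$$

Since $L=\Omega(N/\log N)$ and $\alpha/\lambda<\varepsilon$, the exponent $1-\alpha-\varepsilon$ follows. ∎

**Remark 1.** For arbitrary rules, the worst-case loss relative to $Nx_i^{(N)}$ is polynomial in $N$, with an exponent between $\beta$ and $\min\{\alpha,1/2\}$. These bounds are within a factor of two, and their ratio tends to one as $\alpha\to0$ or $\alpha\to\infty$. We have not determined the exact exponent.

## VII. Conclusion

We studied how much evidence $b$-bit broadcasts can pool on a geometric schedule, for two hypotheses and independent signals with bounded likelihood ratios. In terms of error exponents, the best-source guarantee of [1] can be improved at every agent by pooling $\Theta(b)$ sources. In the worst case, memoryless rules can do no better, and memory adds at most a logarithmic factor. A designated agent can instead gain a power of the number of sources.

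Three questions remain open. The first is whether the logarithm in (5) is attainable at all distances. The second is whether similar converses hold on networks of polynomial size. The third is the exact exponent in Remark 1.

## References

[1] A. Mitra, J. A. Richards, and S. Sundaram, "A communication-efficient algorithm for exponentially fast non-Bayesian learning in networks," arXiv:1909.01505, 2019.

[2] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed inference with sparse and quantized communication," arXiv:2004.01302, 2020.

[3] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Automatic Control*, 2017.

[4] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Information Theory*, 2018.

[5] T. M. Cover, "Hypothesis testing with finite statistics," *Annals of Mathematical Statistics*, 1969.

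[6] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Information Theory*, 2008.

[7] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," arXiv:1104.2939, 2011.

[8] W. Huang, P. Strack, and O. Tamuz, "Learning in repeated interactions on networks," *Econometrica*, 2024.

[9] F. Brandl, "The social learning barrier," arXiv:2504.12136, 2025.

[10] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," in *Proc. DISC*, 2011.

[11] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149, 2024.

[12] C. Lenzen and D. Peleg, "Efficient distributed source detection with limited bandwidth," in *Proc. PODC*, 2013.
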